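Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 62L15

# THE PRICE OF UNKNOWN VARIANCE IN THE LIMITING DESCRIPTION OF A GAUSSIAN ONE-ARMED BANDIT

We study a Gaussian one-armed bandit with unknown mean and variance, where $N$ data items are processed in $K$ batches. We prove the limiting formula for the Bayesian risk for every prior density and determine its accuracy. Over priors that are $\gamma$-Hölder in the variance, the worst error has the exact order $K^{-1}+\max(n_0,N^{1/(1+\gamma)})^{-\gamma}$, where $n_0$ is the number of items in the forced initial stage. For a generic Lipschitz prior, a short initial stage and batches of size $o(K^{1/3})$, the error is $(\Gamma+o(1))N^{-3/4}$. The coefficient $\Gamma$ is a universal constant times an explicit sum over the variances at which experimenting just becomes worthwhile.

*Keywords: Gaussian one-armed bandit; batch processing; unknown variance; optimal stopping; second-order asymptotics.*

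## Introduction

This article continues Kolnogorov's study [1, 2] of data processing by two alternative methods, and we begin with the setting and the result of [1]. A total of $N=KM$ items is split into $K$ batches of size $M\ge1$. One of two actions is applied to a whole batch, and then all incomes in that batch are observed. Incomes are independent. Those of the first action have a known distribution with zero mean. Those of the second are Gaussian with unknown mean $m$ and variance $D$. A strategy $\pi$, possibly randomized, must use the second action on the first $k_0$ batches. The case $k_0=0$ is the unrestricted problem.

The regret $L_N(\pi,m,D)$ is $N\max(m,0)$ minus the expected total income. As in [1], write
$$m=\alpha(\overline D/N)^{1/2},\quad D=\beta\overline D,\qquad |\alpha|\le c,\quad \beta\in I=[\beta_0,1],\quad 0<\beta_0<1 .$$
For a prior density $\varrho(\alpha,\beta)$, the normalized Bayesian risk is
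$$R=(\overline DN)^{-1/2}\inf_\pi\iint L_N(\pi,m,D)\,\varrho(\alpha,\beta)\,d\alpha\, d\beta. \tag{1}$$
Put $\alpha^\pm=\max(\pm\alpha,0)$ and $G^\pm=\beta^{-1/2}\int\alpha^\pm e^{-(x-t\alpha)^2/(2t\beta)}\varrho\,d\alpha$. The main result of [1] concerns continuous $\varrho$, fixed $M\ge2$ and fixed $t_0=k_0/K>0$. It states that, as $K\to\infty$, the risk tends to
$$R_\infty=t_0\iint\alpha^-\varrho\,d\alpha\, d\beta+(2\pi t_0)^{-1/2}\iint r(x,\beta,t_0)\,dx\,d\beta, \tag{2}$$
where $r(x,\beta,1)=0$ and
$$\min\Big((1-t)G^+-r,\ \ r_t+\frac r{2t}+\frac xt\,r_x+\frac\beta2\,r_{xx}+G^-\Big)=0. \tag{3}$$
The derivation assumes the smoothness needed for a Taylor expansion and gives no error bound. The same limit is found in [2] when only batch totals are observed.

The reduction of a one-armed bandit to a stopping problem goes back to [3], and its diffusion description to [4]. For known variance, the existence of the limit is treated in [5]. The closest rigorous work known to us is by Adusumilli [6]. It proves convergence of Bayesian risks to viscosity solutions, with a polynomial error bound for known variance, and argues that estimating the variance leaves the limit unchanged. For a fully known diffusion on an infinite horizon, Dupuis and Wang [7] showed that stopping on a grid costs an amount proportional to the mesh. To our knowledge, the cost of the unknown variance has not been determined.

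We prove (2) for every prior density, uniformly in $M$ and $k_0$, and obtain two sharp results on $\Delta=R-R_\infty$. Over a class of priors that are $\gamma$-Hölder in $\beta$, Theorem 2 gives
$$\sup_\varrho\Delta\asymp K^{-1}+\max\big(k_0M,\ N^{1/(1+\gamma)}\big)^{-\gamma}.$$
For a fixed generic Lipschitz prior, Theorem 3 gives the second term
$$R=R_\infty+\Gamma N^{-3/4}+o(N^{-3/4}),\qquad M=o(K^{1/3}),\quad k_0M=o(N^{1/2}).$$
Here $\Gamma>0$ exactly when a controller who knew the variance would start experimenting for some of its values and decline for others. In that case the two ways of estimating the variance in [1, 2] have the same limit, but their errors differ by the factor $M^{3/4}$.

Section 1 represents $\Delta$ through a stopping boundary. Section 2 gives the rate of convergence, and Section 3 gives the second term.

## 1. Stopping Problem for Finding Bayesian Risks and Strategies

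Put $\varepsilon=1/K$ and call the multiples of $\varepsilon$ *grid points*. Let $x_1,x_2,\dots$ be the successive incomes of the second action. We may assume that $(\overline DN)^{-1/2}(x_1+\dots+x_n)=X_{n/N}$, where $X$ is a Brownian motion with drift $\alpha$ and variance $\beta$ per unit time.

Let $\tau\in[t_0,1]$ be the fraction of batches given to the second action. The event $\{\tau\le k\varepsilon\}$ is determined by $x_1,\dots,x_{kM}$ and by independent randomness whose law does not involve the parameters. We call any grid-valued $\tau\in[t_0,1]$ with this property a *rule*. Every rule is realized by using the second action until time $\tau$ and the first afterwards. By Wald's identity, the normalized regret is $\alpha^+-\alpha\mathbf E\tau$.

Let $Q_\beta$ be the law for $\alpha=0$, with expectation $\mathbf E_\beta$ and norms $\|\cdot\|_k$. Under it, $W=X/\sqrt\beta$ is a standard Brownian motion. Define
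$$g_\beta(t,w)=\int\alpha\exp\Big(\frac{\alpha w}{\sqrt\beta}-\frac{\alpha^2t}{2\beta}\Big)\varrho(\alpha,\beta)\,d\alpha,\qquad v_\beta(t,w)=\sup_{t\le\sigma\le1}\mathbf E\Big[\int_t^\sigma g_\beta(s,W_s)\,ds\,\Big|\,W_t=w\Big],$$
where $\sigma$ runs over all stopping times of $W$. Write $\langle V\rangle=\int_I\mathbf E_\beta V\,d\beta$. A change of measure gives
$$R=\iint(\alpha^+-t_0\alpha)\varrho\,d\alpha\, d\beta-\sup_{\text{rules }\tau}\Big\langle\int_{t_0}^\tau g_\beta(t,W_t)\,dt\Big\rangle. \tag{4}$$
For all $t_0\in[0,1]$ we define
$$R_\infty=\iint(\alpha^+-t_0\alpha)\varrho\,d\alpha\, d\beta-\langle v_\beta(t_0,W_{t_0})\rangle,\qquad \Delta=R-R_\infty. \tag{5}$$
For $t_0>0$, Gaussian integration shows that (5) is (2) with
$$r(x,\beta,t)=(1-t)G^+-\beta^{-1/2}e^{-x^2/(2t\beta)}\,v_\beta(t,x/\sqrt\beta). \tag{6}$$

For $0<\gamma\le1$, let $\mathcal P(\gamma,L)$ consist of the densities such that, for all $\beta,\beta'\in I$,
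$$\int|\varrho(\alpha,\beta)-\varrho(\alpha,\beta')|\,d\alpha\le L|\beta-\beta'|^\gamma,\qquad \int\alpha^\pm\varrho(\alpha,\beta)\,d\alpha\ge1/L .$$
In Sections 1 and 2, the positive constants $C,p,c_1$ depend only on $c,\beta_0,\gamma,L$ and on any indicated subscripts. The constants $C$ and $p$ may change from line to line. We often omit the index $\beta$.

Put $c_0=c/\sqrt{\beta_0}$. In this class $\int\varrho\,d\alpha\le C$, so $\int(\alpha^\pm)^2\varrho\,d\alpha\ge1/C$ by the Cauchy–Schwarz inequality. Differentiation under the integral then gives
$$\begin{gathered}|g|+g_w\le Ce^{c_0|w|},\qquad g_w\ge c_1,\qquad |g_t|\le c_0g_w/2,\\ |g_\beta-g_{\beta'}|\le C|\beta-\beta'|^\gamma e^{(c_0+1)|w|}.\end{gathered} \tag{7}$$

We use the following standard facts [8, Chapters I and III]. The function $v$ is continuous, and the first entry time $\tau^*$ into $\{v=0\}$ is optimal. On $\{v>0\}$, $v$ is a classical solution of $v_t+v_{ww}/2=-g$. The next lemma adapts the probabilistic approach of De Angelis and Stabile [9] to Lipschitz boundaries, with estimates uniform in $\beta$.

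**Lemma 1.** *Let $\varrho\in\mathcal P(\gamma,L)$ and $T<1$. For each $t<1$ there is $b_\beta(t)$ such that $v_\beta(t,w)>0$ exactly when $w>b_\beta(t)$. Put $q_\beta(t)=-g_\beta(t,b_\beta(t))$. Then:*

*(a) $|b|\le C$, and $b(t')\ge b(t)-c_0(t'-t)/2$ for $t<t'<1$.*

*(b) $|b_\beta(t)-b_{\beta'}(t)|\le C|\beta-\beta'|^\gamma$ for $t<1$, and $|b(t)-b(t')|\le C_T|t-t'|$ for $t,t'\le T$.*

*(c) $v(t,b(t)+y)\le Cy^2e^{c_0y}$ for $y\ge0$.*

*(d) For $t\le T$ and $0\le y\le1$,*
$$q(t)\ge1/C_T,\qquad v(t,b(t)+y)\ge y^2/C_T,\qquad |v(t,b(t)+y)-q(t)y^2|\le C_Ty^3 .$$
*Moreover, $v$ is $C^1$ on $(0,1)\times\mathbb R$ and has a locally bounded generalized derivative $v_{ww}$.*

**Proof.** By (7), $v$ is nondecreasing in $w$ and $0\le v\le Ce^{c_0|w|}$. Choose $H_0$ so that $g\ge1$ for $w\ge H_0$ and $g\le-1$ for $w\le-H_0$. Then $v(t,w)>0$ for $w>H_0$ and $t<1$.

Start from $w<-H_0$, and let $\zeta$ be the hitting time of $-H_0$. For any stopping time $\sigma$,
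$$\mathbf E(\sigma\wedge\zeta-t)=\mathbf E(W_{\sigma\wedge\zeta}-w)^2\ge(w+H_0)^2\,\mathbf P(\zeta<\sigma).$$
The gain of $\sigma$ is therefore at most $(C-(w+H_0)^2)\mathbf P(\zeta<\sigma)$. Hence $b$ exists and $|b|\le H$ for a constant $H$.

By (7), $g(s+h,w-c_0h/2)\le g(s,w)$ for $h\ge0$. Shifting stopping times gives $v(t+h,w-c_0h/2)\le v(t,w)$, which completes (a).

Now start from $w=b(t)+y$ with $0<y\le1$, and put $V_a=\mathbf E\int_t^{\tau^*}e^{a|W_s|}ds$ for $a\ge0$. We claim that
$$V_a\le C_aV_0,\qquad V_0\le Cy. \tag{8}$$
Let $\zeta$ be the hitting time of $H+1$. Before $\zeta\wedge\tau^*$ we have $|W|\le H+1$. On $\{\zeta<\tau^*\}$, the conditional contribution to $V_a$ after $\zeta$ is at most $C_a(1-\zeta)$. The contribution to $V_0$ is at least $p(1-\zeta)$, because $W$ stays above $H$ with probability at least $p$. This proves the first inequality. By (a), $\tau^*-t$ is at most the time needed to reach zero by a Brownian motion with drift $c_0/2$ started at $y$. Its first-passage law gives $\mathbf P(\tau^*-t>u)\le Cyu^{-1/2}$ for $u\le1$, which proves the second.

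Use the same $\tau^*$ for the parameter $\beta'$ and the path $W+\delta$, where $\delta\ge0$. By (7) and (8),
$$v_{\beta'}(t,w+\delta)\ge v_\beta(t,w)+(c_1\delta-C|\beta-\beta'|^\gamma)V_0 .$$
Choose $\delta$ so that the bracket vanishes. Then $b_{\beta'}(t)<w+\delta$. Letting $y\downarrow0$ and exchanging $\beta$ and $\beta'$ proves the first part of (b).

For the second part, rescale time. With $B$ a standard Brownian motion,
$$\tilde v(t,w):=\frac{v(t,w)}{1-t}=\sup_{\sigma\le1}\mathbf E\int_0^\sigma g\big(t+(1-t)u,\ w+\sqrt{1-t}\,B_u\big)\,du .$$
For $t,t'\le T$, replacing $t$ by $t'$ changes the integrand by at most $C_T|t-t'|e^{(c_0+1)|B_u|}$. Use the optimizer for $(t,w)$ and apply (8) with $a=(c_0+1)/\sqrt{1-T}$. This gives
$$\tilde v(t',w+\delta)\ge\tilde v(t,w)+(c_1\delta-C_T|t-t'|)\,V_0/(1-t). \tag{9}$$
The rest of (b) follows as before.

The gain of $\tau^*$, as a function of the starting point, touches $v(t,\cdot)$ from below at $w$. Hence $v_w=\mathbf E\int_t^{\tau^*}g_w\,ds$, and so $c_1V_0\le v_w\le Cy$. This proves (c) for $y\le1$. For $y>1$ it follows from the growth bound on $v$.

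Let $0<t\le T$. Since $b$ is Lipschitz on $[0,(1+T)/2]$, the first-passage law for a line gives $\mathbf P(\tau^*-t\ge(1-T)/2)\ge y/C_T$. Thus $v_w\ge y/C_T$. Taking $\delta=0$ in (9) and letting $t'\to t$ from both sides gives $|v_t|\le C_Ty$. So the gradient of $v$ tends to zero at the boundary, and above the boundary
$$v_{ww}=-2g-2v_t=2q(t)+O(y).$$
Integration in $y$ gives (d). The estimates extend to $t=0$ by continuity. □

Put $Y_t=W_t-b_\beta(t)$. The *loss* of a rule on $[s,s')$ is
$$\ell_{s,s'}(\tau)=v(\tau,W_\tau)\,\mathbf 1\{s\le\tau<s'\}+\int_s^{s'}|g(t,W_t)|\,\mathbf 1\{t<\tau,\ Y_t\le0\}\,dt .$$
The first term is the cost of stopping too early, and the second is the cost of stopping too late. The loss is additive over adjacent intervals.

**Theorem 1.** *Let $\varrho\in\mathcal P(\gamma,L)$. For $0<t<1$, the function (6) is $C^1$ in $(x,t)$ and satisfies (3) off the curve $x=\sqrt\beta\,b_\beta(t)$. Moreover,*
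$$\Delta=\inf_{\text{rules }\tau}\langle\ell_{t_0,1}(\tau)\rangle. \tag{10}$$

**Proof.** Off the boundary, $v_t+v_{ww}/2=-g\,\mathbf 1\{w>b(t)\}$. Below it, $g\le-q<0$. Let $F=\beta^{-1/2}e^{-x^2/(2t\beta)}$. Direct differentiation shows that the differential operator in (3) maps $Ff$ to $F(f_t+\beta f_{xx}/2)$. In particular, it annihilates $G^\pm$. Since $G^+-G^-=Fg$, the two entries of (3) are $Fv$ and $F|g|\mathbf 1\{w<b(t)\}$, where $w=x/\sqrt\beta$. Their minimum is zero.

Itô's formula holds for $C^1$ functions with a locally bounded generalized second space derivative [10, Section 2.10]. Continuity of $v$, the exponential bounds and $v(1,\cdot)=0$ allow us to remove the localization. We obtain
$$\mathbf E_\beta v(t_0,W_{t_0})-\mathbf E_\beta\int_{t_0}^\tau g(t,W_t)\,dt=\mathbf E_\beta\ell_{t_0,1}(\tau).$$
Together with (4) and (5), this gives (10). □

## 2. Limiting Description. Rate of Convergence

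For a grid point $s>0$, let $\hat\beta_s$ be the point of $I$ nearest to $(Ns\overline D)^{-1}\sum_{i\le Ns}x_i^2$. Under $Q_\beta$,
$$\|\hat\beta_s-\beta\|_k\le C_k(Ns)^{-1/2}\qquad\text{for every }k\ge1. \tag{11}$$
For grid points $s<s'$, the *plug-in rule on $[s,s')$* stops at the first grid point $t\in[s,s')$ with $X_t\le\hat\beta_s^{1/2}\,b_{\hat\beta_s}(t)$, if there is one. The next proof uses geometric trials, as in [7, Lemma 5.4].

**Lemma 2.** *Let $\varrho\in\mathcal P(\gamma,L)$. Suppose that $\tau$, if it has not stopped before $s$, follows the plug-in rule on $[s,s')$. Then*
$$\|\ell_{s,s'}(\tau)\|_2\le C\big(\varepsilon+(Ns)^{-\gamma}\big).$$
*The loss vanishes unless $|Y_t|\le\delta$ for some $t\in[s,s')$, where $\delta=C|\hat\beta_s-\beta|^\gamma$.*

**Proof.** By Lemma 1(a),(b), the threshold that the rule applies to $Y_t$ lies in $[-\delta,\delta]$. If $Y_s<-\delta$, the rule stops at once at no cost. If $Y>\delta$ throughout $[s,s')$, there is no loss either. Continuity of $Y$ gives the last assertion. By Lemma 1(c), the first term of the loss is at most $C\delta^2$.

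Put $\eta=\delta^2+\varepsilon\le C$. Let $\sigma\ge s$ be a stopping time with $Y_\sigma\le0$, and let $t$ be the first grid point not less than $\sigma+\eta$. If $t<s'$, then $Y_t\le W_t-W_\sigma+c_0\eta$ by Lemma 1(a). Hence $Y_t<-\delta$ with conditional probability at least $p$. In either case, $\tau\wedge s'\le\sigma+2\eta$ with conditional probability at least $p$.

Apply this at successive visits of $Y$ to $(-\infty,0]$ that are at least $2\eta$ apart. The set $\{t\in[s,\tau\wedge s'):Y_t\le0\}$ is then covered by $\nu$ intervals of length $2\eta$, where $\nu>i$ has probability at most $(1-p)^i$ given the past at time $s$. The length of this set therefore has $L^4$ norm at most $C\|\eta\|_4$. Since $\|\sup_t|g(t,W_t)|\|_4\le C$, Hölder's inequality and (11) finish the proof. □

For lower bounds we need priors with a prescribed boundary. Let $b^0$ be the boundary for the gain
$$g^0(t,w)=\int u\,(c-|u|)^+e^{uw-u^2t/2}\,du .$$
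For a Hölder function $\varphi:I\to[-1,1]$, put
$$\varrho_\varphi(\alpha,\beta)\propto\beta^{-1}\big(c-|\alpha|/\sqrt\beta\big)^+\exp\big(\alpha\,(b^0(0)+\varphi(\beta))/\sqrt\beta\big). \tag{12}$$
Then $g_\beta(t,w)$ is a constant multiple of $g^0(t,w+b^0(0)+\varphi(\beta))$. Therefore
$$b_\beta(t)=b^0(t)-b^0(0)-\varphi(\beta),\qquad Y_0=\varphi(\beta),\qquad |b_\beta|\le C_0:=1+2\sup|b^0| .$$
The density $\varrho_\varphi$ belongs to $\mathcal P(\gamma,L)$ with $L$ depending only on $c$, $\beta_0$ and the $\gamma$-Hölder constant of $\varphi$.

**Theorem 2.** *Let $0<\gamma\le1$ and $n_*=\max(k_0M,\,N^{1/(1+\gamma)})$.*

*(a) For all $\varrho\in\mathcal P(\gamma,L)$, $K\ge1$, $M\ge1$ and $0\le k_0\le K$,*
$$0\le\Delta\le C\,(K^{-1}+n_*^{-\gamma}).$$
*This bound is achieved by estimating the variance once, after $\lceil n_*/M\rceil$ batches, and then using the plug-in rule.*

*(b) If $L\ge L_0(c,\beta_0)$, then for all $K\ge8$, $M\ge1$ and $0\le k_0\le K/2$,*
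$$\sup_{\varrho\in\mathcal P(\gamma,L)}\Delta\ge C^{-1}(K^{-1}+n_*^{-\gamma}).$$

*(c) For every prior density, $\Delta\to0$ as $K\to\infty$, uniformly in $M$ and $k_0$.*

**Proof.** (a) Let $s$ be the first grid point not less than $n_*/N$. If $n_*=k_0M$, then $s=t_0$. Otherwise $s\le\varepsilon+n_*^{-\gamma}$. Continuing until $s$ costs at most $C(s-t_0)$ in expectation. Now apply Lemma 2 on $[s,1)$ and use (10).

(b) We use the priors (12), fix an arbitrary rule $\tau$, and obtain the two terms separately. On $[0,7/8]$, $Y$ is a Brownian motion with bounded deterministic drift. By Girsanov's theorem and the Cauchy–Schwarz inequality, an event of probability $p$ without the drift has probability at least $p^2/C$ with it. The probabilities of the events $E_1,E_2$ below are therefore bounded below by Brownian scaling.

*The term $K^{-1}$.* Take $\varphi\equiv1$. Let $\sigma'$ be the first time from $t_0$ on with $Y\le2\sqrt\varepsilon$, and let $\sigma$ be the first grid point not less than $\sigma'$. The event
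$$E_1=\{Y_{t_0}\ge1,\ \ \sigma'\le5/8,\ \ |Y-2\sqrt\varepsilon|\le\sqrt\varepsilon\text{ on }[\sigma',\sigma]\}$$
has probability at least $p$. On $E_1\cap\{\tau\le\sigma\}$ the loss is at least $\varepsilon/C$, by Lemma 1(d) and monotonicity of $v$.

The event $E_1\cap\{\tau>\sigma\}$ is known at time $\sigma$. On it, $\tau\ge\sigma+\varepsilon$ and $Y_\sigma\le3\sqrt\varepsilon$. The conditional expected time that $Y$ spends below zero during $[\sigma,\sigma+\varepsilon]$ is then at least $\varepsilon/C$, and $|g|\ge q\ge1/C$ at those times. Hence $\Delta\ge\varepsilon/C$.

*The term $n_*^{-\gamma}$.* Put
$$h=n_*^{-1/2},\qquad \delta=h^\gamma,\qquad t_*=n_*/N,\qquad A=4+2C_0/\beta_0 .$$
Then $h\le\delta$ and $\max(t_0,\delta^2)\le t_*\le1$. If $A\delta>1$ or $h>(1-\beta_0)/10$, then $N$ is bounded and the preceding bound suffices. Otherwise take
$$\varphi(\beta)=A\delta\sin^2\frac{\pi\beta}{2h}.$$
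Its $\gamma$-Hölder constant is at most $2A$. The set of $\beta\in[\beta_0,1-h]$ with $\varphi(\beta)\le A\delta/4$ has measure at least $(1-\beta_0)/5$.

Fix such a $\beta$, and put $\beta'=\beta+h$ and $Y'_t=X_t/\sqrt{\beta'}-b_{\beta'}(t)$. We have $\varphi(\beta')-\varphi(\beta)\ge A\delta/2$ and
$$Y'=\sqrt{\beta/\beta'}\,(Y+b_\beta)-b_\beta+\varphi(\beta')-\varphi(\beta).$$
Consequently,
$$Y_t\ge-\delta\quad\Longrightarrow\quad Y'_t\ge-\delta-C_0h/\beta_0+A\delta/2\ge\delta. \tag{13}$$

Let $\sigma$ be the first time from $t_0$ on with $Y\le0$. Let $E_2$ be the event that $Y_{t_0}\ge0$, that $\sigma\le t_0+t_*/8$, and that on $[\sigma,\sigma+\delta^2/8]$ the process $Y$ stays above $-\delta$ and is negative at least half of the time. Since $0\le Y_0\le A\sqrt{t_*}$ and $t_0\le t_*$, we have $Q_\beta(E_2)\ge p$.

If $Q_\beta(E_2,\ \tau\ge\sigma+\delta^2/8)\ge p/2$, then $\mathbf E_\beta\ell_{t_0,1}\ge\delta^2/C$. Otherwise, by (13), the event
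$$F=\{\tau\le t_0+t_*/4,\ Y'_\tau\ge\delta\}$$
has $Q_\beta(F)\ge p/2$. This event depends only on the independent randomness and the first $n\le2n_*$ incomes. The Cauchy–Schwarz inequality for their Gaussian likelihood ratio gives
$$Q_\beta(F)^2\le\big(1-h^2/\beta'^2\big)^{-n/2}\,Q_{\beta'}(F)\le C\,Q_{\beta'}(F).$$
Then $\mathbf E_{\beta'}\ell_{t_0,1}\ge\delta^2/C$ by Lemma 1(d). In both cases the expected losses at $\beta$ and $\beta+h$ sum to at least $\delta^2/C$. Integration over $\beta$ gives $\Delta\ge n_*^{-\gamma}/C$.

(c) The exponential factor in $g_\beta(t,W_t)$ has mean one. Hence (4) and (5) are Lipschitz functions of $\varrho\in L^1$, with a constant depending only on $c$. Smooth positive densities are dense among all densities, and for each of them (a) gives $\Delta\le CK^{-1/2}$. □

**Remark 1.** If $\beta$ is disclosed, the proof of Lemma 2 applies with $\delta=0$ and $s=t_0$. The error is then $O(K^{-1})$. Any larger term in $\Delta$ is therefore the price of not knowing the variance. In the regime of [1], with $M$ and $t_0\in(0,1/2]$ fixed, the exact worst-case order is $K^{-\gamma}$.

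## 3. Limiting Description. Second Term

From now on $\varrho\in\mathcal P(1,L)$ is fixed, and constants may depend on it. Put $\varphi(\beta)=-b_\beta(0)=Y_0$. This function is Lipschitz. It is positive exactly when experimenting is worthwhile in the limiting problem with known $\beta$.

We call $\varrho$ *regular* if $\varphi$ does not vanish at the ends of $I$ and has a nonzero derivative at each of its zeros. There are then finitely many zeros $\beta_1,\dots,\beta_J$. Put
$$\kappa_j=\varphi'(\beta_j),\qquad q_j=q_{\beta_j}(0)=-\int\alpha\,\varrho(\alpha,\beta_j)\,d\alpha>0 .$$

Regularity is generic in the following sense. Multiplying $\varrho$ by $e^{a\alpha/\sqrt\beta}$ and renormalizing replaces $\varphi$ by $\varphi+a$. A Lipschitz function maps the set where its derivative is zero or undefined to a null set. So the new prior is regular for almost every $a$. An example with $J=1$ is (12) with $\varphi(\beta)=\beta-(1+\beta_0)/2$.

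The second term is governed by a problem without parameters. Under $\mathbf P^y$, $y\in\mathbb R$, let $B_u$ and $Z_u-yu$ be independent standard Brownian motions. The pair $(B,Z)$ is observed, and $y$ is unknown. For a randomized stopping time $\sigma\in[0,\infty]$ of $(B,Z)$, put
$$\lambda_{\theta,U}(y,\sigma)=\big((y+B_\sigma)^+\big)^2\,\mathbf 1\{\theta\le\sigma<U\}+\int_\theta^U\mathbf 1\{u<\sigma,\ y+B_u<0\}\,du,$$
and define
$$\Lambda=\inf_\sigma\int_{-\infty}^\infty\mathbf E^y\lambda_{0,\infty}(y,\sigma)\,dy. \tag{14}$$

Throughout this section $\varrho$ is regular, $\mu=N^{-1/4}$, and
$$K\to\infty,\qquad M=o(K^{1/3}),\qquad k_0M=o(N^{1/2}). \tag{15}$$
Thus $\varepsilon=o(\mu^3)$ and $t_0=o(\mu^2)$. We need four auxiliary results.

Put $\hat\varphi_s=\varphi(\hat\beta_s)$ and $W^*=\max_{[0,1]}|W|$. Lemma 1 gives $|b(t)-b(0)|\le Ct$ on $[0,1)$. Together with (11), this yields
$$\|\hat\varphi_s-\varphi\|_k\le C_k(Ns)^{-1/2},\qquad \Big\|\sup_{t<s}|Y_t-\varphi|\Big\|_k\le C_k\sqrt s. \tag{16}$$

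By regularity, $\{\beta:|\varphi(\beta)|\le a\}$ has measure at most $Ca$ for all $a>0$. Hence $\int_I\min(1,a^2/\varphi^2)\,d\beta\le Ca$. The Cauchy–Schwarz and Markov inequalities now give, for nonnegative random variables $V$ and $\Xi$,
$$\big\langle V\,\mathbf 1\{|\varphi|\le a\Xi\}\big\rangle\le Ca\,\sup_\beta\|V\|_2\qquad\text{whenever }\ \sup_\beta\|\Xi\|_4\le C. \tag{17}$$

**Lemma 3.** *Let $s\ge\mu^2/2$ be a grid point and $s_i=\min(2^is,1)$, $i\ge0$. If $\tau$ follows the plug-in rule on each $[s_i,s_{i+1})$ until it stops, then*
$$\langle\ell_{s,1}(\tau)\rangle\le C\big(\varepsilon+N^{-1}s^{-1/2}\big).$$

**Proof.** By Lemma 2, the loss on $[s_i,s_{i+1})$ vanishes unless
$$|\varphi|\le C|\hat\beta_{s_i}-\beta|+\sup_{t<s_{i+1}}|Y_t-\varphi| .$$
Since $s_i\ge\mu^2/2$, the right side has $L^4$ norm at most $C\sqrt{s_i}$. By (17) and Lemma 2, this interval contributes at most $C\sqrt{s_i}\,(\varepsilon+(Ns_i)^{-1})$. It remains to sum over $s_i<1$. □

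**Lemma 4.** *Let $s\in(t_0,\mu^2]$ be a grid point. Suppose that before $s$ the rule $\tau$ stops only at the times $t=2^i\max(t_0,\varepsilon)$, $i\ge0$, and does so as soon as $\hat\varphi_t<-\mu(t/\mu^2)^{-3/4}$. Then*
$$\langle\ell_{t_0,s}(\tau)\rangle\le C\big(\varepsilon+\mu^3(s/\mu^2)^{1/4}\big).$$

**Proof.** The time before the first test costs at most $C\varepsilon$. Fix a test time $t<s$, and put
$$t'=\min(2t,s),\qquad u=t/\mu^2\le1,\qquad h=\mu u^{-1/2}=(Nt)^{-1/2}\ge\sqrt t .$$
The threshold of the test is $-hu^{-1/4}$. By (16), the variable
$$\Xi=h^{-1}\Big(|\hat\varphi_t-\varphi|+\sup_{z<t'}|Y_z-\varphi|\Big)$$
has uniformly bounded moments of each order.

Stopping at $t$ has a cost only if $Y_t>0$. In that case $\Xi\ge u^{-1/4}$, $|\varphi|\le h\Xi$ and $Y_t\le h\Xi$. By Lemma 1(c), the cost is at most
$$Ch^2\Xi^2e^{c_0W^*}\le Ch^2u^2\,\Xi^{10}e^{c_0W^*}.$$
By (17), its contribution is at most $Ch^3u^2=C\mu^3u^{1/2}$.

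Continuing on $[t,t')$ has a cost only if $\hat\varphi_t\ge-hu^{-1/4}$ and $Y\le0$ somewhere in that interval. Then $|\varphi|\le hu^{-1/4}(1+\Xi)$. This cost has $L^2$ norm at most $Ct$, so its contribution is at most $Cthu^{-1/4}=C\mu^3u^{1/4}$. Summation over the test times proves the lemma. □

Next we rescale near a zero $\beta_j$. Put
$$\omega=\omega_j=(2\beta_j^2\kappa_j^2/N)^{1/4},\qquad n=N\omega^2,\qquad \beta(y)=\beta_j+\omega y/\kappa_j,\qquad \xi_i=x_i/(\overline D\beta_j)^{1/2},$$
$$B^N_u=\frac1{\sqrt n}\sum_{i\le nu}\xi_i,\qquad Z^N_u=\frac{\operatorname{sign}\kappa_j}{\sqrt{2n}}\sum_{i\le nu}(\xi_i^2-1),\qquad Y^N_u=\frac{Y_{\omega^2u}}{\omega}.$$
The processes $B^N,Z^N$ are computed from the data. Under $Q_{\beta(y)}$, the $\xi_i$ are independent centered Gaussian variables with variance $1+y\sqrt{2/n}\,\operatorname{sign}\kappa_j$. Also $\varphi(\beta(y))/\omega\to y$ and $b(\omega^2u)-b(0)=O(\omega^2u)$. Donsker's theorem therefore gives, on bounded time intervals,
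$$(B^N,Z^N,Y^N)\text{ under }Q_{\beta(y)}\ \Longrightarrow\ (B,Z,y+B)\text{ under }\mathbf P^y. \tag{18}$$

Expanding the Gaussian density shows that the likelihood ratio of $Q_{\beta(y)}$ to $Q_{\beta_j}$ for the first $\lfloor nU\rfloor$ incomes is
$$\exp\big(yZ^N_U-y^2U/2+o_P(1)\big). \tag{19}$$
By Lemma 1 and continuity of $g$, for $\beta=\beta(y)$ and $t=\omega^2u$ we have, uniformly for bounded $y,u,z$,
$$\omega^{-2}v(t,b(t)+\omega z)\to q_j(z^+)^2,\qquad g(t,b(t)+\omega z)\to-q_j. \tag{20}$$
Finally, put
$$S=\mu^{-3}\sum_{j=1}^J\frac{q_j\omega_j^3}{|\kappa_j|}=\sum_{j=1}^Jq_j\,(2\beta_j^2)^{3/4}\,|\kappa_j|^{1/2}.$$

The next proof combines the compactness of randomized stopping times, an idea due to Baxter and Chacon [11], with Le Cam's third lemma [12, Chapter 6]. We use the latter in this form. Suppose that statistics and likelihood ratios converge jointly under the reference laws, and the limiting ratio has mean one. Then, under the alternative laws, the statistics converge to the limiting law weighted by that ratio.

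**Lemma 5.** *If $J\ge1$, then $\liminf\mu^{-3}\Delta\ge\Lambda S$.*

**Proof.** Take rules $\tau_N$ that attain (10) up to $o(\mu^3)$, and pass to a subsequence along which the lower limit is attained. For each $j$ put $\sigma_N=\tau_N/\omega_j^2\in[0,\infty]$. Along a further subsequence, for every $j$, the triple $(B^N,Z^N,\sigma_N)$ converges in law under $Q_{\beta_j}$ to some $(B,Z,\sigma)$.

Fix $j$. The increments of $(B^N,Z^N)$ after time $u$ are independent of the past together with the event $\{\sigma_N\le u\}$. This passes to the limit when $u$ is not an atom of $\sigma$. By right continuity, the conditional distribution function $\mathbf P(\sigma\le u\mid B,Z)$ is adapted to the augmented filtration of $(B,Z)$. Inverting it at an independent uniform variable realizes $\sigma$ as a randomized stopping time. This stopping time does not depend on $y$.

Fix $y$ and $U$. The variable $\sigma_N\wedge U$ depends only on the first $\lfloor nU\rfloor$ incomes and the independent randomness. By (18), (19) and Le Cam's lemma, $(Y^N,\sigma_N\wedge U)$ under $Q_{\beta(y)}$ converges on $[0,U]$ to $(y+B,\sigma\wedge U)$ under $\mathbf P^y$. Realize this convergence almost surely. Then (20), the relation $t_0=o(\omega^2)$ and Fatou's lemma give
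$$\liminf\omega^{-2}\,\mathbf E_{\beta(y)}\ell_{t_0,\,\omega^2U}(\tau_N)\ge q_j\,\mathbf E^y\lambda_{0,U}(y,\sigma).$$

Integrate over $|y|\le A$, using Fatou's lemma again and $|d\beta|=\omega\,dy/|\kappa_j|$. For large $N$, the neighborhoods of different zeros are disjoint, so their contributions add. Let $A,U\to\infty$. By monotone convergence and (14), the integral for each $j$ tends to a limit not less than $\Lambda$. □

Call a randomized stopping time *simple* if it has two properties. It takes values in a finite set of dates together with $\infty$. At each date, its conditional stopping probability is a continuous function of finitely many values of $(B,Z)$ observed up to that date.

**Lemma 6.** *We have $0<\Lambda<\infty$. There is an absolute constant $C$ such that, for all finite $U,A>0$ and $0<\theta<\min(1,U)$, some simple $\sigma$ with dates in $(\theta,U)$ satisfies*
$$\int_{-A}^A\mathbf E^y\lambda_{\theta,U}(y,\sigma)\,dy\le\Lambda+C\theta .$$

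**Proof.** Join the rules of Lemmas 4 and 3 at a grid point in $[\mu^2/2,\mu^2]$. This gives $\Delta=O(\mu^3)$. Lemma 5, applied to the example with $J=1$, now shows that $\Lambda<\infty$.

For positivity, let $y\in[1,2]$, $E=\{\max_{u\le1}|B_u|\le1/2\}$ and $F=E\cap\{\sigma\le1\}$. The expected loss at $-y$ is at least $\mathbf P^0(E)-\mathbf P^{-y}(F)$. The expected loss at $y$ is at least $\mathbf P^y(F)/4$, and $\mathbf P^y(F)\ge e^{-4y^2}\mathbf P^{-y}(F)^2$ by the Cauchy–Schwarz inequality. The sum of the two losses is bounded below uniformly in $\sigma$ and $y$, so $\Lambda>0$.

Now choose $\sigma$ attaining (14) within $\theta$. By Itô's formula for $(z^+)^2$,
$$\mathbf E^y\lambda_{\theta,\infty}(y,\sigma\vee\theta)\le\mathbf E^y\lambda_{0,\infty}(y,\sigma)+\mathbf E^y\int_{\sigma\wedge\theta}^\theta\mathbf 1\{y+B_u>0\}\,du .$$
The last term is at most
$$\theta\Big[\mathbf P^y(\sigma<1,\ y+B_\sigma>1)+\mathbf P^y\big(\min_{[0,1]}(y+B)\le1,\ \max_{[0,1]}(y+B)>0\big)\Big].$$
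The first probability is at most $\mathbf E^y\lambda_{0,\infty}(y,\sigma)$. The second has a finite integral in $y$. So the delay adds at most $C\theta$ to the integrated loss.

Round $\sigma\vee\theta$ strictly upward to a fine mesh, and replace values not less than $U$ by $\infty$. As the mesh shrinks, $\lambda_{\theta,U}$ converges pathwise. For $|y|\le A$ it is dominated by $U+(A+\max_{[0,U]}|B|)^2$.

For a fixed mesh, approximate each of the finitely many conditional stopping probabilities, in $\mathbf P^0$-probability, by continuous $[0,1]$-valued functions of finitely many past values. The laws $\mathbf P^y$ and $\mathbf P^0$ are equivalent on $[0,U]$. By dominated convergence, the two approximations together can be made to cost less than $\theta$. □

**Theorem 3.** *Let $\varrho$ be regular and let (15) hold. Then*
$$R=R_\infty+\Gamma N^{-3/4}+o(N^{-3/4}),$$
*where*
$$\Gamma=2^{3/4}\Lambda\sum_{j=1}^J\beta_j^{3/2}\,|\varphi'(\beta_j)|^{1/2}\,\Big|\int\alpha\,\varrho(\alpha,\beta_j)\,d\alpha\Big|$$
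*and $\Lambda\in(0,\infty)$ is the universal constant (14). In particular, $\Gamma>0$ exactly when $\varphi$ changes sign.*

**Proof.** We have $\Gamma=\Lambda S$. In view of Lemma 5 and $\Delta\ge0$, it suffices to construct rules with a matching loss.

Fix a small $\theta\in(0,1)$ and numbers $U,A>1$. Let $s$ be the last grid point not exceeding $\theta\mu^2$, and let $s'$ be the first grid point not less than $U\mu^2$. By regularity there is $A'$, independent of $N$, such that every $\beta$ with $|\varphi(\beta)|\le2A\mu$ has the form $\beta_j+\omega_jy/\kappa_j$ with $|y|\le A'$, once $N$ is large.

The numbers $\theta_j=\theta\mu^2/\omega_j^2$ and $U_j=U\mu^2/\omega_j^2$ do not depend on $N$. Let $\sigma_j$ be given by Lemma 6 for $\theta_j,U_j,A'$. Define a rule $\tau_j$ on $[s,s')$ as follows. For each date $u$ of $\sigma_j$, it acts at the first grid point not less than $\omega_j^2u$, and it uses the stopping probability of $\sigma_j$ evaluated at $(B^N,Z^N)$. For large $N$ these grid points are distinct and lie in $[s,s')$.

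The full rule has three stages.

1. Before $s$, use the tests of Lemma 4.
2. At $s$, stop if $\hat\varphi_s<-A\mu$, and continue until $s'$ if $\hat\varphi_s>A\mu$. Otherwise follow $\tau_j$ on $[s,s')$, where $\beta_j$ is the zero nearest to $\hat\beta_s$. If $J=0$, this last case does not occur for large $N$.
3. From $s'$ on, use the rule of Lemma 3.

The first and third stages contribute at most $C\mu^3(\theta^{1/4}+U^{-1/2})+C\varepsilon$. For the second stage, (7) and Lemma 1(c) give, for any rule,
$$\ell_{s,s'}\le C\Big(s'+\sup_{t<s'}Y_t^2\Big)e^{c_0W^*}. \tag{21}$$
Put
$$\Xi=\mu^{-1}\Big(|\hat\varphi_s-\varphi|+\sup_{t<s'}|Y_t-\varphi|\Big).$$
By (16), its moments are bounded by constants that depend on $\theta$ and $U$ but not on $A$.

Suppose first that $|\hat\varphi_s|>A\mu$. A loss is then possible only if zero lies between $\hat\varphi_s$ and some $Y_t$ with $t<s'$. This forces $\Xi\ge A$ and $|\varphi|\le\mu\Xi$. Suppose next that $|\hat\varphi_s|\le A\mu$ and $|\varphi|>2A\mu$. Then $\Xi\ge A$ and $|\varphi|\le2\mu\Xi$. In both cases (21) gives
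$$\ell_{s,s'}\le C_U\,\mu^2A^{-1}\,\Xi^3e^{c_0W^*}\,\mathbf 1\{|\varphi|\le2\mu\Xi\}.$$
By (17), these cases contribute at most $C_{\theta,U}\,\mu^3/A$.

In the remaining case, $|\hat\varphi_s|\le A\mu$ and $\beta=\beta_j+\omega_jy/\kappa_j$ for some $j$ and $|y|\le A'$. Such $\beta$ form a set of measure $O(\mu)$. On this set, (21) bounds $\mu^{-2}\ell_{s,s'}$ in $L^2$, uniformly in $N$. By (11), the probability of selecting a wrong zero tends to zero uniformly, so that event contributes $o(\mu^3)$.

If the right zero is selected, the loss is at most $\ell_{s,s'}(\tau_j)$. The stopping probabilities of $\sigma_j$ are continuous, and $y+B$ spends zero time at the origin. Hence (18), (20) and the $L^2$ bound give
$$\omega_j^{-2}\,\mathbf E_{\beta(y)}\ell_{s,s'}(\tau_j)\to q_j\,\mathbf E^y\lambda_{\theta_j,U_j}(y,\sigma_j),$$
boundedly in $|y|\le A'$. Integrating, summing over $j$ and adding the other contributions, we obtain
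$$\limsup\mu^{-3}\Delta\le(\Lambda+C\theta)S+C\theta^{1/4}+CU^{-1/2}+C_{\theta,U}/A .$$
Let $A\to\infty$, and then let $\theta\to0$ and $U\to\infty$. □

**Remark 2.** Suppose that only batch totals are observed, as in [2]. Each total is one Gaussian income, so this is our model with $K$ items, batch size one and $\overline D$ replaced by $M\overline D$. The prior $\varrho$, the normalization and $R_\infty$ are unchanged. For fixed $M$ and $k_0$ and $\Gamma>0$, the error is asymptotic to $\Gamma K^{-3/4}$ with totals only, and to $\Gamma(KM)^{-3/4}$ with individual incomes. Both exceed the order $K^{-1}$ that suffices when the variance is known.

## Conclusion

The limiting formula of [1] holds for every prior density. Over Hölder classes we have found the exact order of its error jointly in the number of batches, the batch size and the length of the initial stage. A single early estimate of the variance attains this order. For a fixed regular prior with $J\ge1$ and under (15), the price of the unknown variance is asymptotic to $\Gamma N^{-3/4}$. It arises during the first $O(N^{1/2})$ observations, at variances within $O(N^{-1/4})$ of the zeros of $\varphi$. The constant $\Lambda$ is characterized by (14); we have not obtained a closed form for it.
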